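# Predictive Coding for Long-Horizon Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent dynamics models are trained on single transitions but used over many steps, and their errors are expected to compound. Shu et al. (2020) bounded the one-step prediction loss of an encoder by the mutual information gap $\Delta$ that predictive coding minimizes. In this paper, we show that the same one-step gap controls *every* horizon. The best $k$-step prediction loss is at most $\frac{2k}{k+1}\Delta$, and this constant is optimal for each $k$. We then show that if the encoder takes $m$ values, a *single* latent transition matrix predicts the closed-loop system at all horizons simultaneously, with total variation error $\mathrm{poly}(m)\sqrt{\Delta}$. The system must be stationary, but need not be mixing or reversible. Counterexamples show that the square root is optimal, that a polynomial factor in $m$ is necessary, and that the maximum-likelihood latent dynamics has no such guarantee.

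## 1. Introduction

A common way to handle high-dimensional observations is to encode them and simulate the system in the latent space. Shu et al. (2020) proposed to learn the encoder without a decoder, by maximizing the mutual information between the next code and the current code and action. Their justification (their Lemma 1) is that the information lost by the encoder bounds its *predictive suboptimality* for the next observation.

This guarantee concerns one transition, and applying it repeatedly gives a bound that grows with the horizon. Two questions remain: (i) whether the encoder retains what is needed to predict the distant future; (ii) whether those predictions can be produced by iterating one latent model.

We answer both questions. Our contributions are as follows.

1. We extend the bound of Shu et al. to $k$ steps, with the optimal constant $2k/(k+1)<2$. Their bound is the case $k=1$.
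2. For finite codes, we prove that some latent Markov chain has rollout error at most $115\,m^{10}\sqrt\Delta$ at every horizon. To our knowledge, earlier bounds in terms of a one-step error either grow with the horizon or depend on a mixing rate.
3. As the main tool, we show that every stochastic matrix has an approximate inverse that is itself stochastic, with error polynomial in the dimension even when summed over all time.
4. We show by counterexample that no such rollout guarantee holds for the maximum-likelihood dynamics, for codes of unbounded size, or for rollouts conditioned on the actions.

## 2. Background

We consider observations $X_t$, codes $Z_t=E(X_t)$ and actions $U_t$ in standard Borel spaces. Given the past, $U_t$ is drawn from a policy $\kappa(\cdot\mid Z_t)$, and then $X_{t+1}$ from $p(\cdot\mid X_t,U_t)$. We assume that the process is stationary, with $X_t\sim\mu$. This includes the stationary uniformly random policy in the control analysis of Shu et al. We also assume $I(X_1;X_0,U_0)<\infty$, and define the mutual information gap

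$$\Delta=I(X_1;X_0,U_0)-I(Z_1;Z_0,U_0).$$

Logarithms are natural, and $D_{\rm TV}$ is half the $\ell^1$ distance.

Let $D(\cdot\mid z)$ be the law of $X_0$ given $Z_0=z$. This decoder is used only to measure the quality of latent predictions. The *consistent* latent dynamics, which maximum likelihood selects, is the law of $Z_1$ given $(Z_0,U_0)$.

Shu et al. show that encoding, applying the consistent dynamics and decoding has expected KL loss $\Delta$. The chain rule then bounds the divergence between true and simulated $k$-step trajectories by $k\Delta$, and Pinsker's inequality bounds their total variation distance by $\sqrt{k\Delta/2}$. The latter bound is vacuous once $k\ge2/\Delta$.

## 3. Information-Theoretic Long-Horizon Prediction

We first allow a separate predictor for each horizon, which isolates the role of the encoder. We then require all horizons to share one latent model.

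### 3.1. Predictive Suboptimality at Every Horizon

Write $\mathbf U=(U_0,\dots,U_{k-1})$. The following is the definition of Shu et al. with $k$ steps in place of one.

**Definition 1.** Consider prediction models with densities

$$q(x_k\mid x_0,\mathbf u)\propto\psi_1(x_k)\,\psi_2(E(x_k),E(x_0),\mathbf u)$$

with respect to $\mu$, where $\psi_1,\psi_2\ge0$. The *$k$-step predictive suboptimality* of $E$ is

$$\ell_k^*(E)=\inf_q\ \mathbb E\,D_{\rm KL}\big(p(\cdot\mid X_0,\mathbf U)\,\|\,q(\cdot\mid X_0,\mathbf U)\big),$$

where $p(\cdot\mid X_0,\mathbf U)$ is the conditional law of $X_k$.

This loss can increase with $k$, but it can never double (see Appendix A.1 for proof).

**Theorem 1.** *For every encoder and every $k\ge1$,*

$$\ell_k^*(E)\le\frac{2k}{k+1}\,\Delta.$$

*For each $k$, equality holds for finite systems with arbitrarily small $\Delta>0$.*

The reason is that information must pass through the first and the last transition, and each of these charges the encoder at most $\Delta$.

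### 3.2. Accuracy in Rollouts of the Latent Dynamics

Suppose now that $E$ takes $m$ values. We consider the closed-loop chain $(X_t)$, in which the policy supplies the actions, and denote its transition kernel by $P$. An $m\times m$ stochastic matrix $F$ has *rollout error*

$$\mathrm{err}_k(F)=\mathbb E\,D_{\rm TV}\Big(P^k(X_0,\cdot),\ \sum_zF^k(Z_0,z)\,D(\cdot\mid z)\Big).$$

The model sees the initial code and receives no further observations. Our main result is that its error need not compound (see Appendix A.2 for proof).

**Theorem 2.** *For every encoder with $m$ values, there is an $m\times m$ stochastic matrix $F$ such that*

$$\sup_{k\ge1}\ \mathrm{err}_k(F)\le115\,m^{10}\sqrt\Delta .$$

At $k=1$, the bound of Shu et al. gives error $\sqrt{\Delta/2}$. Theorem 2 keeps this order at all horizons, with the same encoder and the same latent space.

The theorem asserts existence and does not give a training algorithm. We have not optimized the exponent of $m$; Section 5 shows that it cannot be below $1/2$.

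### 3.3. Accuracy in Cost Evaluation

For a cost $c$ on observations with values in $[0,c_{\max}]$, let $\bar c(z)=\int c\,dD(\cdot\mid z)$. Summing Theorem 2 over time gives

$$\mathbb E\,\Big|\sum_{t=1}^TP^tc(X_0)-\sum_{t=1}^TF^t\bar c(Z_0)\Big|\le115\,T\,c_{\max}\,m^{10}\sqrt\Delta .$$

One matrix therefore evaluates the policy for all costs and all horizons. The error is linear in $T$, whereas the chain rule gives order $T^{3/2}c_{\max}\sqrt\Delta$.

## 4. Merging, Inversion, Deletion

The matrix in Theorem 2 is built in three steps: (i) *merge* the observations that their code describes well; (ii) approximately *invert* the latent dynamics; and (iii) *delete* the remaining observations, using the inverse to restore the time spent in them. The lemmas are proved in Appendix B.

### 4.1. Merging Typical Observations

Let $P^*(x,\cdot)$ be the law of $X_0$ given $X_1=x$. Define the pointwise gap

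$$\gamma(x)=D_{\rm KL}\big(P(x,\cdot)\,\|\,\mathrm{Law}(X_1\mid Z_0=E(x))\big)+D_{\rm KL}\big(P^*(x,\cdot)\,\|\,\mathrm{Law}(X_0\mid Z_1=E(x))\big).$$

For a threshold $\delta$, the *cores* are those sets $G_z=\{x:E(x)=z,\ \gamma(x)\le\delta\}$ that have positive mass. Let $\Pi$ be the kernel that resamples each point of a core $G_z$ from $\mu(\cdot\mid G_z)$ and fixes all other points. It is an orthogonal projection on $L^2(\mu)$.

**Lemma 1.** *If $0\le\delta\le1/8$, then for every $k\ge1$,*

$$\|\Pi P^k\Pi-(\Pi P\Pi)^k\|_{L^2(\mu)\to L^2(\mu)}\le16\,\delta.$$

The error at each step is charged to the variance dissipated at that step. The total dissipation is bounded however slowly the chain mixes.

### 4.2. Inverting the Latent Dynamics

Simply skipping the time spent outside the cores would make the model run ahead of the system. If the dynamics is nearly periodic, this eventually ruins the prediction. We therefore need to delay a latent chain by one step without adding states.

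We first show that each entry of $F^t$ is nearly periodic, with a total error that does not depend on the mixing time.

**Lemma 2.** *Let $F$ be an $m\times m$ stochastic matrix with positive entries. For each state $y$ there is $d_y\in\{1,\dots,m\}$ such that, for every $z$,*

$$\sum_{t\ge0}\big|F^{t+d_y}(z,y)-F^t(z,y)\big|\le7m^5.$$

This suggests using $F^{L-1}$ as a delay, where $L$ is a common multiple of the periods. However, $L$ can be superpolynomial in $m$. A duality argument avoids this loss.

**Lemma 3.** *Let $W=400\,m^{19}$. For every stochastic matrix $F$ with at most $m$ states, there is a stochastic matrix $B$ such that, for every $z$,*

$$\sum_{t\ge0}\big\|(BF^{t+1}-F^t)(z,\cdot)\big\|_1\le W.\tag{1}$$

### 4.3. Deleting Atypical Observations

We replace each excursion of length $n$ between cores by one jump followed by $n-1$ applications of $B$. Since this defines $F$ from $B$, while $B$ must invert $F$, we choose them together by a fixed-point theorem.

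**Lemma 4.** *Let $(Y_t)$ be a stationary Markov chain. Let $\mathcal A$ be a nonempty set of at most $m$ states, each of positive probability, and put $\beta=\Pr(Y_0\notin\mathcal A)$. There is a stochastic matrix $F$ on $\mathcal A$ such that, for every $k\ge1$,*

$$\sum_{z,z'\in\mathcal A}\big|\Pr(Y_0=z,Y_k=z')-\Pr(Y_0=z)F^k(z,z')\big|\le(W+1)\beta.$$

## 5. Ablation Analysis

In this section, we test each feature of Theorem 2 against a counterexample. All four lower bounds hold even if $D$ is replaced by any other fixed decoder. We write $h$ for the binary entropy. Actions have no effect in the first three examples.

*Square root.* Let $X_t\in\{\pm1\}$ be the symmetric chain with $\mathbb E[X_0X_1]=\theta>0$, and let $E$ be constant. Then

$$\Delta=\tfrac{1+\theta}2\ln(1+\theta)+\tfrac{1-\theta}2\ln(1-\theta)\le\theta^2.$$

The two rows of $P$ are at distance $\theta$ and receive the same prediction. Hence $\mathrm{err}_1\ge\theta/2\ge\sqrt\Delta/2$.

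*Consistency.* Let $X_t=(S,N_t)$, where $S$ is a fair bit that never changes and the $N_t$ are independent Bernoulli$(\epsilon)$. Let $Z_t=S\oplus N_t$. Then $\Delta=h(2\epsilon(1-\epsilon))$, which vanishes with $\epsilon$.

The consistent dynamics flips the code with probability $2\epsilon(1-\epsilon)$, so its prediction eventually forgets $X_0$. The true laws for $S=0$ and $S=1$ remain mutually singular. Thus the consistent dynamics has $\liminf_k\mathrm{err}_k\ge1/2$, however small $\Delta$ is.

*Code size.* Let $m+1$ be prime, let $X_{t+1}=X_t+1\bmod(m+1)$, and let $E$ identify exactly two states. Then $H(Z_0)=\ln(m+1)-\frac{2\ln2}{m+1}$ and $H(Z_0,Z_1)\le\ln(m+1)$, so $\Delta\le\frac{4\ln2}{m+1}$.

For any $m\times m$ stochastic matrix $F$, the powers $F^{j\cdot m!}$ converge as $j\to\infty$, since every recurrent class has period at most $m$. Meanwhile $X_0+j\cdot m!$ cycles through all $m+1$ states. Averaging over $m+1$ consecutive values of $j$ and letting $j\to\infty$ gives $\sup_k\mathrm{err}_k(F)\ge\frac m{m+1}$. The coefficient of $\sqrt\Delta$ must therefore be at least of order $\sqrt m$.

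*Conditioning on actions.* Theorem 1 allows the predictor to condition on the action sequence, but Theorem 2 has no such extension. Let the $U_t$ be independent and uniform on $[0,1]$. Let $X_t=(Z_t,N_t)$, with $Z_0$ an independent fair sign and

$$N_{t+1}=\mathbf 1\{U_t<\epsilon\},\qquad Z_{t+1}=(-1)^{N_tN_{t+1}}Z_t.$$

Here $m=2$, and $\Delta=(1+\epsilon)h(\epsilon)$ vanishes with $\epsilon$.

Any model $F(z'\mid z,u)$ acts on the mean of the code by an affine map with slope $\alpha(u)\in[-1,1]$. After decoding, its predicted mean of $Z_k$ is $\alpha'Z_0\prod_t\alpha(U_t)$ plus a function of $\mathbf U$, where $|\alpha'|\le1$. The expected product of this prediction with $Z_k$ is

$$\alpha'\,\mathbb E\prod_{t<k}(-1)^{N_tN_{t+1}}\bar\alpha(N_{t+1}),\qquad\bar\alpha(n)=\mathbb E[\alpha(U_0)\mid N_1=n].$$

Its absolute value is at most $\|M\|^k$, where $M$ is the operator with kernel $(-1)^{nn'}$ on $L^2(\mathrm{Bernoulli}(\epsilon))$. This operator has Hilbert–Schmidt norm one and rank two, so $\|M\|<1$. Since $(X_0,\mathbf U)$ determines $X_k$, every such model has expected total variation error at least $(1-\|M\|^k)/2$, which tends to $1/2$.

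## 6. Related Work

**Information-Theoretic Approaches.** The identity between a two-sided information gap and a KL loss goes back to Dhillon et al. (2003). Nguyen et al. (2021) extend the method of Shu et al. to recurrent models, and analyze exact maximizers of an objective that conditions on the full history. Oko et al. (2025) and Lin and Mei (2025) bound the information lost by an encoder in terms of its excess contrastive risk, for a single pair of variables. Our results take the gap as given and determine what it implies over time. Hafner et al. (2019) train latent models on multi-step predictions, and Wang et al. (2026) study the limits of one-step latent regression. Our results separate the two components: a small one-step gap suffices for the encoder, while a one-step fit can fail for the dynamics.

**Markov Chain Reduction.** Deng et al. (2011) and Geiger et al. (2015) control divergence rates, which give errors that accumulate with time. So do the general residual bounds of Michel and Siegle (2024) and of arXiv:2612.48136. Sarich et al. (2010) and Andrieux (2011) obtain long-time bounds using spectral information about the chain. The failure of one-step fitting in our second example is known in molecular dynamics as recrossing. Its usual remedies, core sets and watching a chain only on a subset (Schütte et al., 2011; Beltrán and Landim, 2010), are the starting point of Section 4. We add cores selected by the information gap and the delay $B$, which together remove the need for any separation of time scales.

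**Proof Techniques.** Lemma 1 follows the pattern of Kato's (1966) smooth perturbation argument. Lemma 2 is related to Karpelevich's (1951) description of the eigenvalues of stochastic matrices. It combines a sector estimate from a cycle decomposition (cf. Mathieu, 2006) with a comparison of system norms of the kind in Boyd and Doyle (1987). Our third example adapts the idea of removing one point from a group action, used by Becker and Chapman (2023).

## 7. Conclusion

In this work, we showed that the one-step objective of predictive coding controls prediction at all horizons. Direct prediction loses a factor of at most $2k/(k+1)$, which is optimal. For finite codes and a fixed policy, one latent Markov chain is accurate for all time, at the optimal order in $\Delta$. Natural follow-ups are to find the best exponent of $m$, to prove a KL version of Theorem 2 that is linear in $\Delta$, and to learn its transition matrix efficiently.

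## References

- Andrieux, D. Bounding the coarse graining error in hidden Markov dynamics. arXiv:1104.1025, 2011.
- Becker, O. and Chapman, M. Stability of approximate group actions: uniform and probabilistic. *J. Eur. Math. Soc.*, 2023.
- Beltrán, J. and Landim, C. Tunneling and metastability of continuous time Markov chains. *J. Stat. Phys.*, 2010.
- Boyd, S. and Doyle, J. Comparison of peak and RMS gains for discrete-time systems. *Systems Control Lett.*, 1987.
- Deng, K., Mehta, P., and Meyn, S. Optimal Kullback–Leibler aggregation via spectral theory of Markov chains. *IEEE Trans. Automat. Control*, 2011.
- Dhillon, I., Mallela, S., and Modha, D. Information-theoretic co-clustering. *KDD*, 2003.
- Duren, P. *Theory of $H^p$ Spaces*. Academic Press, 1970.
- *From aggregation to approximate algebraic reductions of finite Markov chains.* arXiv:2612.48136.
- Geiger, B., Petrov, T., Kubin, G., and Koeppl, H. Optimal Kullback–Leibler aggregation via information bottleneck. *IEEE Trans. Automat. Control*, 2015.
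- Hafner, D. et al. Learning latent dynamics for planning from pixels. *ICML*, 2019.
- Karpelevich, F. On the characteristic roots of matrices with nonnegative elements. *Izv. Akad. Nauk SSSR Ser. Mat.*, 1951.
- Kato, T. Wave operators and similarity for some non-selfadjoint operators. *Math. Ann.*, 1966.
- Lin, L. and Mei, S. A statistical theory of contrastive learning via approximate sufficient statistics. arXiv:2503.17538, 2025.
- Mathieu, P. Carne–Varopoulos bounds for centered random walks. *Ann. Probab.*, 2006.
- Michel, F. and Siegle, M. Formal error bounds for the state space reduction of Markov chains. arXiv:2403.07618, 2024.
- Nguyen, T., Shu, R., Pham, T., Bui, H., and Ermon, S. Temporal predictive coding for model-based planning in latent space. *ICML*, 2021.
- Oko, K., Lin, L., Cai, Y., and Mei, S. A statistical theory of contrastive pre-training and multimodal generative AI. arXiv:2501.04641, 2025.
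- Sarich, M., Noé, F., and Schütte, C. On the approximation quality of Markov state models. *Multiscale Model. Simul.*, 2010.
- Schütte, C., Noé, F., Lu, J., Sarich, M., and Vanden-Eijnden, E. Markov state models based on milestoning. *J. Chem. Phys.*, 2011.
- Shu, R., Nguyen, T., Chow, Y., Pham, T., Than, K., Ghavamzadeh, M., Ermon, S., and Bui, H. Predictive coding for locally-linear control. *ICML*, 2020.
- Spijker, M. On a conjecture by LeVeque and Trefethen related to the Kreiss matrix theorem. *BIT*, 1991.
- Wang, S., Cai, Z., and Hong, Y. One-step next-latent prediction is not a world model. arXiv:2609.36227, 2026.

# Supplementary Materials

## A. Proofs in Section 3

### A.1. Proof of Theorem 1

We first identify the loss with the $k$-step gap $\Delta_k=I(X_k;X_0,\mathbf U)-I(Z_k;Z_0,\mathbf U)$. Both terms are at most $I(X_k;X_{k-1},U_{k-1})<\infty$. The chain rule gives

$$\begin{aligned}\Delta_k&=I(X_k;X_0\mid Z_0,\mathbf U)+I(X_k;Z_0,\mathbf U\mid Z_k)\\&=I(X_k;X_0,\mathbf U\mid Z_k)+I(Z_k;X_0\mid Z_0,\mathbf U).\end{aligned}\tag{2}$$

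A model in Definition 1 first draws a code from some $G(\cdot\mid z_0,\mathbf u)$, and then an observation with that code from some $D'(\cdot\mid z_k)$. By the chain rule, its loss is

$$\Delta_k+\mathbb E\,D_{\rm KL}\big(\mathrm{Law}(Z_k\mid Z_0,\mathbf U)\,\|\,G\big)+\mathbb E\,D_{\rm KL}\big(D(\cdot\mid Z_k)\,\|\,D'(\cdot\mid Z_k)\big).$$

The last two terms vanish when $\psi_1=1$ and $\psi_2$ is the density of $\mathrm{Law}(Z_k\mid Z_0,\mathbf U)$ with respect to $\mathrm{Law}(Z_k)$. Hence $\ell_k^*(E)=\Delta_k$.

Next, define

$$a=I(X_0;U_0,Z_1\mid Z_0),\quad b=I(X_1;U_0,Z_0\mid Z_1),\quad r=I(X_0;X_1\mid Z_0,U_0,Z_1).$$

Since $I(X_0;U_0\mid Z_0)=0$, equation (2) with $k=1$ gives $\Delta=a+b+r$. By the Markov property,

$$\begin{aligned}I(X_0;\mathbf U,X_k\mid Z_0)&\le I(X_0;U_0,X_1\mid Z_0)=a+r,\\ I(X_k;\mathbf U,X_0\mid Z_k)&\le I(X_k;U_{k-1},X_{k-1}\mid Z_k)=b+r.\end{aligned}\tag{3}$$

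Let $H_t=(Z_0,U_0,\dots,U_{t-1},Z_t)$. Then

$$\begin{aligned}I(X_{t+1};H_{t+1}\mid Z_{t+1})&=b+I(X_{t+1};H_t\mid Z_t,U_t,Z_{t+1})\\&\le b+I(U_t,X_{t+1};H_t\mid Z_t)\\&\le b+I(X_t;H_t\mid Z_t).\end{aligned}$$

Hence $I(X_k;H_k\mid Z_k)\le kb$. This argument uses only stationarity and the conditional independence of past and future given $X_t$. It therefore applies to the reversed sequence, and gives $I(X_0;H_k\mid Z_0)\le ka$.

Substituting these bounds and (3) into (2) yields

$$\Delta_k\le\Delta+r,\qquad\Delta_k\le\Delta+(k-1)b,\qquad\Delta_k\le\Delta+(k-1)a.$$

Averaging with weights $\frac{k-1}{k+1},\frac1{k+1},\frac1{k+1}$ gives $\Delta_k\le\frac{2k}{k+1}\Delta$.

For equality, let $X_t$ be a shift register of $3k$ independent Bernoulli$(\epsilon)$ bits, with one fresh bit entering per step and a single available action. Let $E$ discard the middle $k$ bits. Consecutive observations share $3k-1$ bits and consecutive codes share $2k-2$, so $\Delta=(k+1)h(\epsilon)$. At lag $k$ the observations share $2k$ bits and the codes share none, so $\Delta_k=2k\,h(\epsilon)$. ∎

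### A.2. Proof of Theorem 2

We may assume $115m^{10}\sqrt\Delta<1$. Set $\delta=7m^{19/2}\sqrt\Delta$, so that $\delta<1/8$. By (3),

$$\mathbb E\,\gamma(X_0)=I(X_0;X_1\mid Z_0)+I(X_0;X_1\mid Z_1)\le2\Delta.$$

By Markov's inequality, the mass outside the cores satisfies $\beta\le\frac27m^{-19/2}\sqrt\Delta$. This also holds if $\Delta=0$, since then $\gamma=0$ almost surely.

The kernel $S=\Pi P\Pi$ preserves $\mu$, and its rows agree within each core. Collapsing each core $G_z$ to a point $z$ therefore gives a stationary Markov chain $(Y_t)$. Apply Lemma 4 with $\mathcal A$ the set of collapsed cores, and extend $F$ to the other codes by making them absorbing.

Let $J$ be the law of $(Z_0,Z_k)$, let $J'$ be the law of the codes of $(Y_0,Y_k)$, and put $J''(z,z')=\Pr(Z_0=z)F^k(z,z')$.

For each $z$ there is a $\{\pm1\}$-valued function $g_z$ of the code such that

$$\sum_{z'}|J(z,z')-J'(z,z')|=\langle\mathbf 1_{\{E=z\}},(P^k-S^k)g_z\rangle_\mu.$$

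Functions of the code are fixed by $\Pi$. Lemma 1 therefore gives

$$\|J-J'\|_1\le16\delta\sum_z\sqrt{\Pr(Z_0=z)}\le16\delta\sqrt m.$$

Restricting $J'$ to the event $Y_0,Y_k\in\mathcal A$ removes mass at most $2\beta$. Replacing $\Pr(Z_0=z)$ in $J''$ by the mass of the corresponding core removes mass $\beta$. Hence Lemma 4 gives $\|J'-J''\|_1\le(W+4)\beta$, and

$$D_{\rm TV}(J,J'')\le8\delta\sqrt m+\tfrac12(W+4)\beta\le(56+58)\,m^{10}\sqrt\Delta.$$

Finally, consider the predictor that draws a code from $\mathrm{Law}(Z_k\mid Z_0)$ and applies $D$. By (3), its expected KL loss is

$$I(X_k;X_0\mid Z_0)+I(X_k;Z_0\mid Z_k)\le2\Delta.$$

By the inequalities of Pinsker and Jensen, its expected total variation error is at most $\sqrt\Delta$. Its expected distance from the rollout of $F$ is at most $D_{\rm TV}(J,J'')$. The triangle inequality gives the bound, and $F$ does not depend on $k$. ∎

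## B. Proofs in Section 4

### B.1. Proof of Lemma 1

Let $x,x'$ lie in the same core, and put $\nu=P(x,\cdot)$ and $\nu'=P(x',\cdot)$. Both are within KL divergence $\delta$ of a common law. Squared Hellinger distance is at most KL divergence, so the triangle inequality gives $\int(\sqrt{d\nu}-\sqrt{d\nu'})^2\le4\delta$.

For real $g\in L^2(\mu)$, put $\eta=\nu g-\nu'g$ and $g_0=(\nu g+\nu'g)/2$. By Cauchy–Schwarz, for almost all such $x,x'$,

$$\eta^2\le4\delta\int(g-g_0)^2(\sqrt{d\nu}+\sqrt{d\nu'})^2\le8\delta\big(\mathrm{Var}_\nu g+\mathrm{Var}_{\nu'}g+\eta^2/2\big).$$

Since $\delta\le1/8$, it follows that $\eta^2\le16\delta(\mathrm{Var}_\nu g+\mathrm{Var}_{\nu'}g)$.

The variance of $Pg$ on a core is half the mean of $\eta^2$ over independent $x,x'$ in that core. Weighting the cores by their masses and summing, we obtain

$$\|(I-\Pi)Pg\|^2\le16\delta\int\mathrm{Var}_{P(x,\cdot)}g\ \mu(dx)=16\delta\big(\|g\|^2-\|Pg\|^2\big).\tag{4}$$

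The same argument applies to $P^*$, which is the adjoint of $P$.

Let $S=\Pi P\Pi$, and let $f,g$ be in the range of $\Pi$. Telescoping gives

$$\langle f,(P^k-S^k)g\rangle=\sum_{j=1}^{k-1}\big\langle(I-\Pi)(P^*)^{k-j}f,\ (I-\Pi)PS^{j-1}g\big\rangle.$$

By (4) for $P^*$, the squared norms of the left factors sum to at most $16\delta\|f\|^2$. By (4) and $\|PS^{j-1}g\|\ge\|S^jg\|$, those of the right factors sum to at most $16\delta\|g\|^2$. Cauchy–Schwarz completes the proof. ∎

### B.2. Proof of Lemma 2

We use two classical inequalities.

- If $R$ is a ratio of polynomials of degree at most $n$ with no pole on the unit circle, then $\int_{|w|=1}|R'(w)|\,|dw|\le2\pi n\max_{|w|=1}|R(w)|$ (Spijker, 1991).
- If $f(w)=\sum_{t\ge0} f_tw^t$ is analytic on the closed unit disk, then $\sum_{t\ge0}\frac{|f_t|}{t+1}\le\frac12\int_{|w|=1}|f(w)|\,|dw|$ (Hardy's inequality; Duren, 1970, Chapter 3).

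If $R=\sum_t R_tw^t$ has no pole in the closed disk, taking $f=R'$ gives

$$\sum_{t\ge1}|R_t|\le\pi n\max_{|w|=1}|R(w)|.\tag{5}$$

Let $\rho$ be the stationary law of $F$. The flow $\rho(z)F(z,z')$ is balanced at every state. Repeatedly subtracting cycles writes it as a combination of simple directed cycles $C$, loops included, with weights $\lambda_C\ge0$. In particular, $\sum_{C\ni y}\lambda_C=\rho(y)$. Choose $d=d_y$ so that the cycles of length $d$ through $y$ have total weight at least $\rho(y)/m$.

Let $\Omega$ be the set of roots of unity of order at most $m$. Fix $w\notin\Omega$ with $|w|=1$. Let $v=(I-wF)^{-1}\mathbf 1_y$, which exists by the Perron–Frobenius theorem. Away from $y$ we have $|v|\le F|v|$. Since $F$ is positive, $|v|$ is largest at $y$.

Let $\hat v_C$ be the unitary discrete Fourier transform of $v$ along $C$. Then

$$\rho(y)\overline{v(y)}=\sum_{z,z'}\rho(z)F(z,z')\,\overline{v(z)}\big(v(z)-wv(z')\big)=\sum_C\lambda_C\sum_{\zeta^{|C|}=1}(1-w\zeta)\,|\hat v_C(\zeta)|^2.\tag{6}$$

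We next bound the cancellation in this sum. Distinct points of $\Omega$ are separated by an angle of at least $2\pi/m^2$. Thus the angles $\phi\in(0,2\pi)$ of the points $w\zeta$, for $\zeta\in\Omega$, lie in an interval of length $2\pi-2\pi/m^2$. Since $\arg(1-e^{i\phi})=(\phi-\pi)/2$, all terms on the right of (6) lie in a sector of angle $\pi-\pi/m^2$.

Projecting onto the bisector of this sector retains at least a fraction $\sin(\pi/(2m^2))\ge m^{-2}$ of the modulus of each term. Also, $|1-w\zeta|\ge|1-w^d|/d$ whenever $\zeta^d=1$. Keeping only the cycles of length $d$ through $y$ and using Parseval's identity, we get

$$\rho(y)|v(y)|\ge\frac1{m^2}\cdot\frac{\rho(y)}m\cdot\frac{|1-w^d|}d\,|v(y)|^2.$$

Hence $R(w)=(1-w^d)\,(I-wF)^{-1}(z,y)$ satisfies $|R(w)|\le m^4$ for every $z$.

The only pole of $(I-wF)^{-1}$ in the closed disk is a simple pole at $1$, and the factor $1-w^d$ cancels it. By continuity, the bound holds on the whole circle. The numerator and denominator of $R$ have degree at most $2m$, and $R_{t+d}=F^{t+d}(z,y)-F^t(z,y)$. Now (5) gives the bound $2\pi m^5\le7m^5$. ∎

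### B.3. Proof of Lemma 3

Since $W$ increases with $m$, we may assume that $F$ has exactly $m$ states. By Fatou's lemma, the set of pairs $(F,B)$ satisfying (1) is closed. By compactness, it therefore suffices to treat positive $F$, and sums truncated at an arbitrary time $T$.

*Dual form.* The rows of $B$ can be chosen separately. Let $\nu$ range over probability vectors, and let $\psi$ range over the functions $\sum_{t\le T}F^t\varphi_t$ with $\|\varphi_t\|_\infty\le1$. The minimax theorem gives

$$\min_\nu\sum_{t\le T}\|\nu F^{t+1}-F^t(z,\cdot)\|_1=\min_\nu\max_\psi\big(\psi(z)-\nu F\psi\big)=\max_\psi\big(\psi(z)-\max F\psi\big).$$

So it is enough to prove $\max\psi\le\max F\psi+W$ for every such $\psi$.

*A periodic approximate orbit.* Write $\psi=\sum_y\psi^y$, where $\psi^y=\sum_{t\le T}\varphi_t(y)F^t(\cdot,y)$. Lemma 2 gives $\|F^{d_y}\psi^y-\psi^y\|_\infty\le7m^5$. For $t\in\mathbb Z$, define

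$$\Psi_t=\sum_yF^{\,t\bmod d_y}\,\psi^y.$$

Then $\Psi_0=\psi$, and $\|\Psi_{t+1}-F\Psi_t\|_\infty\le V$, where $V=7m^6$.

The sequence is periodic, so $\Psi_t(z)$ attains its maximum $\Psi^*$ at some $(t_0,z_0)$. Put $s_t=\Psi^*-\Psi_t\ge0$. Iterating $Fs_t\le s_{t+1}+V$ gives

$$\sum_yF^j(z_0,y)\,s_{t_0-j}(y)\le jV\qquad(j\ge0).\tag{7}$$

*A finite progression on which $s$ is small.* By Lemma 2,

$$\sum_{j\ge0}\sum_y|F^{j+d_y}(z_0,y)-F^j(z_0,y)|\le V.$$

Among the first $2V$ consecutive blocks of $m^4$ values of $j$, some block contributes at most $1/2$. Let $j_0$ be its first element, and put

$$w_y=\min_{0\le i<m^3}F^{j_0+id_y}(z_0,y).$$

The times $j_0+id_y$ lie in the block, so $\sum_yw_y\ge1/2$. Throughout the block, $jV\le2V^2m^4=98m^{16}$. Summing (7) over the block and dropping nonnegative terms gives

$$\sum_yw_y\sum_{i=0}^{m^3-1}s_{t_0-j_0-id_y}(y)\le98m^{20}.$$

Hence, for some $y$, the sequence $\sigma_i=s_{t_0-j_0-id_y}(y)$, $i\in\mathbb Z$, has average at most $196m^{17}$ over $0\le i<m^3$.

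*Extension to the whole progression.* The sequence $\sigma$ is a sum of sequences with periods at most $m$. Thus $\sigma_i=\sum_{\zeta\in\Omega}\hat\sigma(\zeta)\zeta^i$, with $\Omega$ as in Appendix B.2 and $|\Omega|\le m^2$. Each coefficient is the average of $\sigma_i\zeta^{-i}$ over a common period. Since $\sigma\ge0$, we have $|\hat\sigma(\zeta)|\le\hat\sigma(1)$.

For $\zeta\in\Omega\setminus\{1\}$ we have $|1-\zeta|\ge4/m$, and therefore

$$\Big|\frac1{m^3}\sum_{i=0}^{m^3-1}\zeta^i\Big|\le\frac1{2m^2}.$$

So the average of $\sigma$ over $0\le i<m^3$ is at least $\hat\sigma(1)/2$. It follows that

$$\sigma_i\le m^2\hat\sigma(1)\le392m^{19}\qquad\text{for all }i\in\mathbb Z.$$

*Conclusion.* The progression $t_0-j_0-d_y\mathbb Z$ contains some $t\in\{1,\dots,m\}$. For this $t$,

$$\max\psi-392m^{19}\le\Psi^*-392m^{19}\le\Psi_t(y)\le\max F^t\psi+tV\le\max F\psi+7m^7.$$

Since $392m^{19}+7m^7\le W$, the lemma follows. ∎

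### B.4. Proof of Lemma 4

Extend $(Y_t)$ to a two-sided stationary chain, and let $\tau$ be the first positive time at which it is in $\mathcal A$. For $z,z'\in\mathcal A$, define $\rho(z)=\Pr(Y_0=z)$ and

$$K_n(z,z')=\Pr(\tau=n,Y_n=z'\mid Y_0=z),\qquad T_k(z,z')=\Pr(Y_k=z'\mid Y_0=z).$$

By stationarity,

$$\sum_{j\ge1}\Pr(Y_0\in\mathcal A,\ \tau>j)=\sum_{j\ge1}\Pr(Y_{-j}\in\mathcal A,\ Y_{-j+1},\dots,Y_0\notin\mathcal A)\le\beta,$$

because the events in the second sum are disjoint. Hence $\tau$ is almost surely finite when $Y_0\in\mathcal A$, the matrix $\sum_nK_n$ is stochastic, and

$$\sum_{n\ge1}(n-1)\sum_{z,z'}\rho(z)K_n(z,z')\le\beta.\tag{8}$$

For a stochastic matrix $B$ on $\mathcal A$, put $F_B=\sum_{n\ge1}K_nB^{n-1}$. This matrix is stochastic, and it is continuous in $B$ because the series converges uniformly.

Map each $B$ to the set of stochastic matrices that satisfy (1) for $F_B$. These sets are convex, they are nonempty by Lemma 3, and the map has closed graph by Fatou's lemma. Kakutani's fixed-point theorem therefore gives a pair $(F,B)$ satisfying both (1) and

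$$F=\sum_{n\ge1}K_nB^{n-1}.$$

Let $Q_t=BF^{t+1}-F^t$. For $1\le n\le j$, telescoping gives

$$B^{n-1}F^{j-1}-F^{j-n}=\sum_{i=0}^{n-2}B^iQ_{j-n+i}.$$

Consequently, for $j\ge1$ we have $F^j=\sum_{n=1}^jK_nF^{j-n}+\mathcal E_j$, where

$$\mathcal E_j=\sum_{n\le j}K_n\sum_{i=0}^{n-2}B^iQ_{j-n+i}+\sum_{n>j}K_nB^{n-1}F^{j-1}.$$

Conditioning on the first return gives $T_j=\sum_{n=1}^jK_nT_{j-n}$, with $T_0=I$. This is the same recursion without $\mathcal E_j$, so by induction

$$F^k-T_k=\sum_{j=1}^kT_{k-j}\,\mathcal E_j.$$

Write $\|M\|_\rho=\sum_{z,z'}\rho(z)|M(z,z')|$. Stationarity gives $\rho T_i\le\rho$ entrywise, so $\|T_iM\|_\rho\le\|M\|_\rho$. It remains to bound $\sum_j\|\mathcal E_j\|_\rho$.

Fix $n$. In the first part of $\mathcal E_j$ there are $n-1$ values of $i$. Since $B^i$ is stochastic, (1) shows that each contributes at most $W\|K_n\|_\rho$ when summed over $j$. In the second part there are $n-1$ values of $j$, each contributing $\|K_n\|_\rho$. By (8),

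$$\|F^k-T_k\|_\rho\le(W+1)\sum_{n\ge1}(n-1)\|K_n\|_\rho\le(W+1)\beta$$

for every $k\ge1$. ∎
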